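\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\kbc}{\kappa_{\mathrm{bc}}}

\begin{document}
\title{Representation Learning for Imitation Learning\\ without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arora, Du, Kakade, Luo and Saunshi proved that a representation learned from many experts reduces the number of demonstrations needed for a new task. When expert actions are hidden, their bound contains an inherent Bellman error that does not vanish with more data. We remove this term for finite classes and classes with sup-norm nets, under the same realizability assumptions and with polynomially many calls to the same reset simulator. The number of demonstrations also becomes independent of the size of the value class. For a single task with horizon $H$ and any finite policy class $\Pi$, we show that $n$ state-only trajectories give error $O(H\sqrt{\log|\Pi|/n})$. This is the rate known for stochastic experts whose actions are observed. We also sharpen the multi-task bound for behavioral cloning, and prove lower bounds in both settings.
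\end{abstract}

\section{Introduction}

An agent that has watched many experts should need few demonstrations from the next one. Often it sees only where each expert went, and not which actions took it there. How many more demonstrations, and how many more assumptions, do the missing actions cost?

Arora et al.~\cite{arora} study imitation with $T$ source tasks, $n$ demonstrations per task, and a shared representation from a class $\Phi$. With observed actions, their bound on the excess cost has the form $H^2(\gamma+T^{-1/2}+n^{-1/2})$, up to complexity factors, where $\gamma$ is an approximation error. With observations alone, it has the form $H^2(\epsilon_{be}+T^{-1/2}+n^{-1/2})$. Here $\epsilon_{be}$ measures how far a value class $\cG$ is from being closed under Bellman backups. It can be a constant even when the expert's policy and values are exactly realizable.

We keep their bi-level structure and change the objective at both levels. The contributions are as follows.
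\begin{itemize}
\item For behavioral cloning, we remove the additive $\gamma$, one factor of $H$ and the dependence on the number of actions, and we obtain the rates $1/T$ and $1/n$. This part is a short combination of classical tools.
\item Our main result concerns observations alone. The Bellman error disappears, $n$ no longer depends on $|\cG|$, and the rate in the number of tasks improves to $1/T$. The $n^{-1/2}$ term scales with the standard deviation of the expert's total cost. To our knowledge the result is new even for a single task.
\item We prove lower bounds that match the worst-case terms of these results up to a logarithmic factor, in stated parameter ranges. They also separate freezing the representation from fine-tuning it. The analysis of fine-tuning was left open in~\cite{arora}.
\end{itemize}
The main device is a surrogate likelihood for each expert transition, built from simulator calls. It can be far from the true likelihood. It only has to pass tests given by its own likelihood ratios and by the values of policies drawn from the learner's current posterior.

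\paragraph{Organization:} Sections~\ref{sec:rel} and~\ref{sec:pre} cover earlier work and notation, and Section~\ref{sec:frame} gives the framework. Sections~\ref{sec:bc} and~\ref{sec:oo} treat the two settings. Section~\ref{sec:lb} states the lower bounds and Section~\ref{sec:con} concludes. Full proofs are in the appendix.

\section{Related Work}\label{sec:rel}

The closest work is~\cite{arora}. Chan et al.~\cite{chan} later proved transfer bounds for behavioral cloning under a task diversity condition, which we do not assume. For one task with observed actions, Foster et al.~\cite{foster} obtain the rate $H\log|\Pi|/n$ for deterministic experts. For stochastic experts they obtain a variance-dependent bound whose worst case is $H\sqrt{\log|\Pi|/n}$. Our passage from Hellinger distance to cost is modeled on theirs. Li~\cite{li26} gives optimal rates for deterministic autoregressive learning, and Viano et al.~\cite{viano} show that realizability of the expert's $Q$-function suffices when the expert can be queried. All of these results use expert actions.

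For observations alone, Sun et al.~\cite{sun} prove a bound of order $H^2\epsilon_{be}+H^2\sqrt{K\log(|\Pi||\cG|)/n}$, with $K$ actions and per-level classes. Their algorithm is oracle-efficient and needs no resets. They remove $\epsilon_{be}$ given Lipschitz dynamics, a state abstraction or an interactive expert. Later adversarial methods assume a realizable class of transition models~\cite{kidambi,li25} or Bellman completeness~\cite{zhou}. Swamy et al.~\cite{swamy}, building on~\cite{psdp}, roll out the learner from expert states, given expert actions and a realizable reward class. We use such rollouts too. We also read candidate costs off the Bellman equation, as in~\cite{garg}.

Our labels resemble the inverse dynamics models of Torabi et al.~\cite{torabi}. Such a model depends on the policy that collected its data, and so need not predict the expert's actions~\cite[Section~6]{sun}. We avoid this problem by using it as a likelihood. The labels are built by the boosting argument of~\cite{ttv,multical,oi}. Hellinger distances between indistinguishable surrogates were used by Marcussen et al.~\cite{mpv} to study testing between two distributions; see also~\cite{tankala}. Our additions are the random tests drawn from the posterior and the link from these surrogates to the cost in an MDP.

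In realizable binary meta-learning, Alon et al.~\cite{alon} prove a $1/T$ rate for proper learners. Aliakbarpour et al.~\cite{alia} reduce improper meta-learning to multi-task learning. Section~\ref{sec:bc} combines these ideas with the perceptron~\cite{novikoff} and weighted majority~\cite{wm}. Section~\ref{sec:oo} uses tempered posteriors as in Zhang~\cite{zhang}, and the Gaussian-prior regret argument of Kakade and Ng~\cite{kakadeng}. We prove each of these ingredients in the form we need.

\section{Preliminaries}\label{sec:pre}

\paragraph{Markov decision processes:} All tasks share a countable state space, a set of $K$ actions and a horizon $H\ge2$. Policies $\pi=(\pi_1,\dots,\pi_H)$ are Markov, and costs $c=(c_1,\dots,c_H)$ take values in $[0,1]$. We write $V_h^{\pi,c}$ for the expected cost from level $h$ onward and $J^c(\pi)=\E V_1^{\pi,c}(s_1)$. The letter $C$ denotes an absolute constant that may change between lines.

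\paragraph{Multi-task imitation learning:} A task $\mu$ has an initial distribution, a transition kernel $P$, an expert $\pi^*$ and a set $\cK_\mu$ of costs. The learner never observes costs. We measure a policy by
\[
\gap_\mu(\pi)=\sup_{c\in\cK_\mu}|J^c(\pi)-J^c(\pi^*)|.
\]
If $\cK_\mu$ is a single cost, this dominates the signed difference bounded in~\cite{arora}. There are $T$ source tasks and one target task, drawn independently from a distribution $\eta$. Each supplies $n$ independent expert trajectories.

\paragraph{Representation learning:} Let $\Phi$ be a finite class of sequences $\phi=(\phi_1,\dots,\phi_H)$, where $\phi_h(s)\in\mathbb R^d$ has norm at most $R$ and $R\ge1$. A head $W=(W_1,\dots,W_H)$ of $K\times d$ matrices defines the policy
\[
\pi_h^{\phi,W}(s)=\mathrm{softmax}(W_h\phi_h(s)).
\]
Choosing each $\phi_h$ separately from a class $\Phi_0$, as in~\cite[Section~6]{arora}, is the case $\Phi=\Phi_0^H$.

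A learner is \emph{frozen} if it picks $\hat\phi\in\Phi$ before meeting the target and returns a policy that sees states only through $\hat\phi$. This is the protocol of~\cite{arora}. A \emph{fine-tuned} learner may use the target data to choose the representation.

\section{Bi-level Optimization Framework}\label{sec:frame}

We run both levels online. The outer level keeps a distribution $w_t$ on $\Phi$, with $w_1$ uniform. The inner level starts source task $t$ from $w_t$ and reads its trajectories in order. Before trajectory $i$ it holds a distribution $Q_i$ over policies. Its losses on the task determine $w_{t+1}$.

For the target, we draw $t\in[T+1]$ and $i\in[n]$ uniformly, run the inner level from $w_t$, and return $\hat\pi\sim Q_i$. In the analysis we add a fictitious source task $T+1$. Since $w_t$ is independent of task $t$, the target run from $w_t$ has the same law as the run on task $t$. Hence
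\begin{equation}\label{eq:otb}
\E\,\gap_\mu(\hat\pi)=\frac1{n(T+1)}\sum_{t=1}^{T+1}\sum_{i=1}^n\E\,\E_{\pi\sim Q_{t,i}}\gap_{\mu_t}(\pi).
\end{equation}

\begin{inftheorem}
Under realizability alone, the expected gap tends to zero as $n$ and $T$ grow. The representation enters through $\log|\Phi|/T$ if it is frozen, and through $\log|\Phi|/(nT)$ if it is fine-tuned.
\end{inftheorem}

The proofs rest on three properties of the inner loss.
\begin{enumerate}
\item With the true representation, the inner level loses little more than the expert on each task.
\item The excess loss of any policy controls a divergence from the expert along expert trajectories.
\item For policies drawn from $Q_i$, that divergence controls the gap.
\end{enumerate}
With observed actions all three are easy. Without actions, we construct a new loss for each $Q_i$ so that they hold.

\section{Representation Learning for Behavioral Cloning}\label{sec:bc}

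In this section actions are observed and costs may depend on them. Experts, representations and heads are stationary.

\paragraph{Choice of loss:} A deterministic policy \emph{errs} on a trajectory if it disagrees with the expert at some state of it. For each task and each $\phi$, start from $W=0$ and hold the greedy policy $s\mapsto\arg\max_a(W\phi(s))_a$, with a fixed tie-breaking rule. When it errs, take the first state $s$ where its action $\hat a$ differs from the expert's action $a$, and add $(e_a-e_{\hat a})\phi(s)^\top$ to $W$. Let $M_t(\phi)$ count the errors on task $t$.

\paragraph{Learning $\phi$ from samples:} The frozen learner needs no outer weights and takes $\hat\phi\in\arg\min_\phi\max_{t\le T}M_t(\phi)$. The fine-tuned learner halves the weight of $\phi$ at each of its errors. Its $Q_i$ draws $\phi$ in proportion to the current weights and uses the current greedy policy of $\phi$.

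\paragraph{Evaluating the representation:} The frozen learner runs the perceptron with $\hat\phi$ on the target and returns the policy held before a uniformly chosen trajectory. The fine-tuned learner follows Section~\ref{sec:frame}. The assumptions are those of~\cite[Theorem~5.1]{arora}.

\begin{assumption}\label{as:bc}
Every expert is deterministic. There are $\phi^*\in\Phi$ and $\gamma<1/2$ such that each task has a matrix $W^*$ with $\|W^*\|_F\le1$ and $\mathrm{softmax}(W^*\phi^*(s))_{\pi^*(s)}\ge1-\gamma$ for all $s$.
\end{assumption}

Put $\rho=\log\frac{1-\gamma}{\gamma}$ and $\kbc=2R^2/\rho^2$.

\begin{theorem}\label{thm:bc}
Let Assumption~\ref{as:bc} hold. With probability at least $1-\delta$ over the source data, the frozen learner satisfies
\[
\E\,\gap_\mu(\hat\pi)\le H\Big(\frac{\kbc}{n}+\frac{\log(|\Phi|/\delta)}{T}\Big).
\]
In expectation over all the data, the fine-tuned learner satisfies
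\[
\E\,\gap_\mu(\hat\pi)\le\frac{2H}{n}\Big(\kbc+\frac{\log|\Phi|}{T+1}\Big).
\]
\end{theorem}

\paragraph{Discussion:} The frozen learner reaches gap $\epsilon$ with $T=O(H\log(|\Phi|/\delta)/\epsilon)$ and $n=O(H\kbc/\epsilon)$. Corollary~5.1 of~\cite{arora} uses $T$ of order $H^4R^2\log|\Phi|/\epsilon^2$ and $n$ of order $H^4R^2K/\epsilon^2$ to reach $\epsilon+O(H^2\gamma)$. Their Theorem~5.1 improves on the trivial bound $H$ only if $\gamma<1/(2H)$, and then $\kbc\le2R^2$.

\section{Representation Learning for Observations Alone}\label{sec:oo}

A demonstration is now a sequence $s_1,\dots,s_H$. Costs depend only on the state and level. This restriction is unavoidable, since two actions with the same transitions cannot be told apart, and the proofs in~\cite{arora,sun} also use it. As in~\cite{arora}, the learner can reset a task to a state $s$ and sample from $P(\cdot|s,a)$. We count each sample as one simulator call, and we reset only to states already seen.

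The learner has a finite class $\cG$ of functions from states to $[-B,B]$, where $B\ge1$. Put
\[
\kappa=\min\{R\sqrt n,\ Kd\log(e+nR^2)\},\qquad \zeta=\frac1{nHB}.
\]

\paragraph{Choice of loss:} Given $Q_i$, the procedure of Lemma~\ref{lem:label} assigns a label $y_h\in\mathbb R_{>0}^K$ to each transition $(s_h,s_{h+1})$ of trajectory $i$. Coordinate $a$ of $y_h$ stands in for the likelihood of $s_{h+1}$ under action $a$. The loss is
\[
\ell_i(\pi)=-\frac14\sum_{h<H}\log\langle\pi_h(s_h),y_h\rangle .
\]
Let $F_0$ be the prior on heads with independent $N(0,v_0)$ entries. We take $v_0=2/(R\sqrt n)$ if $\kappa=R\sqrt n$, and $v_0=1/(Kd)$ otherwise. The inner posterior and the score of $\phi$ on the task are
\[
F_i^\phi(dW)\propto e^{-\sum_{j<i}\ell_j(\pi^{\phi,W})}F_0(dW),\qquad
L(\phi)=-\log\int e^{-\sum_{j\le n}\ell_j(\pi^{\phi,W})}F_0(dW).
\]

\paragraph{Learning $\phi$ from samples:} Let $w$ and $w^+$ be the outer weights before and after a task. We identify $(\phi,W)$ with $\pi^{\phi,W}$. The fine-tuned learner uses
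\[
Q_i(\phi,dW)\propto w(\phi)\,e^{-\sum_{j<i}\ell_j(\pi^{\phi,W})}F_0(dW),\qquad w^+(\phi)\propto w(\phi)e^{-L(\phi)}.
\]
The frozen learner uses
\[
Q_i(\phi,dW)=w(\phi)F_i^\phi(dW),\qquad w^+(\phi)=w(\phi)\Big(1+\frac12\sum_\psi w(\psi)\chi(\phi,\psi)\Big).
\]
Here $\chi(\phi,\psi)$ is the sign of $L(\psi)-L(\phi)$ when this difference exceeds $\Gamma=H\kappa+2+\log n$ in absolute value, and is zero otherwise. Since $\chi$ is antisymmetric, $w^+$ is a probability distribution.

\paragraph{Evaluating the representation:} Both learners follow Section~\ref{sec:frame}. For the frozen learner the $\phi$-marginal of every $Q_i$ is $w_t$, so it draws $\hat\phi\sim w_t$ before meeting the target.

\begin{assumption}[Value realizability]\label{as:v}
For every task, every $c\in\cK_\mu$ and every $h$, some $g\in\cG$ satisfies $\|g-V_h^{\pi^*,c}\|_\infty\le\zeta$.
\end{assumption}

\begin{assumption}[Policy realizability]\label{as:p}
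There is $\phi^*\in\Phi$ such that each task has a head $W^*$ with $\|W_h^*\|_F\le1$ and $\pi_h^{\phi^*,W^*}(a|s)\ge e^{-\zeta}\pi_h^*(a|s)$ for all $h,s,a$.
\end{assumption}

The assumptions of~\cite[Theorem~6.1]{arora} are these with $B=1$ and no slack. The slack lets us replace infinite classes by $\zeta/2$-nets in the sup norm.

Let $\sigma(c)^2=\E\,\Var\big(\sum_hc_h(s_h)\mid s_1\big)$ along the expert's trajectory. Put $\sigma_\mu=\sup_{c\in\cK_\mu}\sigma(c)$ and $\sigma^2=\E_{\mu\sim\eta}\sigma_\mu^2$. Then $\sigma\le\min\{H/2,3B\}$. The second bound holds because
\[
\E\Big(\sum_hc_h(s_h)\Big)^2\le2\,\E\sum_hc_h(s_h)V_h^{\pi^*,c}(s_h)\le2(B+\zeta)^2.
\]

\begin{theorem}[Main theorem]\label{thm:oo}
Let Assumptions~\ref{as:v} and~\ref{as:p} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$ over the source phase, the frozen learner satisfies
\[
\E\,\gap_\mu(\hat\pi)\le C\Big(\sigma\sqrt{\frac{H\kappa}{n}}+\frac{H^2\kappa}{n}+\frac{H\log(|\Phi|/\delta)}{T+1}\Big).
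\]
The expectation is over the draw of $(t,\hat\phi)$, the target task and the run on it.
\item[(b)] In expectation over everything, the fine-tuned learner satisfies
\[
\E\,\gap_\mu(\hat\pi)\le C\big(\sigma\sqrt\Psi+H\Psi\big),\qquad \Psi=\frac{H\kappa}{n}+\frac{\log|\Phi|}{n(T+1)}.
\]
\end{enumerate}
Both learners make $\mathrm{poly}(n,H,K,d,B,\log R,\log|\Phi|,\log|\cG|)$ simulator calls per task.
\end{theorem}

\begin{corollary}\label{cor:oo}
Let $B=1$, $\Phi=\Phi_0^H$ and $X=\epsilon^{-2}+H\epsilon^{-1}$. If $T\ge CH(H\log|\Phi_0|+\log(1/\delta))/\epsilon$ and $n\ge CH\kappa X$, then with probability at least $1-\delta$ the frozen learner has expected gap at most $\epsilon$.
\end{corollary}

The same proof covers one task and an arbitrary policy class, with any sharing of parameters across levels.

\begin{theorem}\label{thm:single}
Consider one task satisfying Assumption~\ref{as:v}, whose expert lies in a finite class $\Pi$. From $n$ state-only trajectories and $\mathrm{poly}(n,H,K,B,\log|\Pi|,\log|\cG|)$ simulator calls, one can find $\hat\pi\in\Pi$ with
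\[
\E\,\gap_\mu(\hat\pi)\le C\Big(\sigma_\mu\sqrt{\frac{\log(e|\Pi|)}{n}}+\frac{H\log(e|\Pi|)}{n}\Big).
\]
\end{theorem}

\paragraph{Discussion:} The table compares the frozen guarantees for $\epsilon\le1$. It omits constants, confidence terms and logarithms of $n$ and $R$.
\begin{center}
\begin{tabular}{lll}
\toprule
& Corollary 6.1 of~\cite{arora} & Corollary~\ref{cor:oo} here\\
\midrule
Excess cost & $\epsilon+O(H^2)\epsilon_{be}$ & $\epsilon$\\
Source tasks & $H^4R^2K^2\log|\Phi_0|/\epsilon^2$ & $H^2\log|\Phi_0|/\epsilon$\\
Trajectories per task & $H^4K^2(\log|\cG|+R^2K)/\epsilon^2$ & $\min\{HKdX,\ H^2R^2X^2\}$\\
\bottomrule
\end{tabular}
\end{center}

A new loss is needed to remove $\epsilon_{be}$. The loss in~\cite{arora} starts from the expert's state distribution, takes one step, and compares expectations of functions in $\cG$. Consider $H=3$ with a uniformly random expert. From the start state, actions $1$ and $2$ lead to $x_1$ and $x_2$. From either of these, they lead to a good and a bad absorbing state respectively. Only the bad state has a cost, equal to $1/3$.

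In this example no function in $\cG=\{\pm V_h^{\pi^*,c}\}$ separates $x_1$ from $x_2$. Take the policy that plays action $2$ with probability $3/4$ at the start and at $x_2$, and with probability $1/4$ at $x_1$. One $\pm1$ feature realizes both this policy and the expert. The policy has zero population loss at every level, yet it reaches the bad state with probability $5/8$ instead of $1/2$.

Our result does not dominate that of~\cite{arora} in three respects. First, we need finite classes or sup-norm nets, whereas they allow general Gaussian averages. Second, they make one simulator call per expert state, while we make a number that is polynomial of high degree, and we claim no computational efficiency. Third, their trajectory count can be the smaller one when both $\epsilon<1/H$ and $d>H^3K^2R^2$, although their bound then still contains $\epsilon_{be}$.

\subsection{Proof sketch}

By the Bellman equation, the unknown cost is determined by the expert's values, the expert's policy and $P$. It therefore lies near a finite class $\cC$ of costs that the simulator can evaluate. Rollouts then estimate $V^{\pi,c}$ for any one policy $\pi$ and all $c\in\cC$ at once. This takes the place of Bellman completeness.

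At each expert state we boost a surrogate for the $K$ next-state likelihoods until it passes two kinds of test. Its own likelihood ratios, used as tests, make the posterior concentrate in the surrogate's Hellinger distance. The functions $V^{\pi,c}$ and their squares, used as tests, make that distance control the gap of $\pi$.

We cannot afford to roll out every policy. However, boosting makes few updates, so a fresh draw from $Q_i$ usually triggers none. That suffices, because the output is itself a draw from $Q_i$. The union bound over $\cC$ is paid for entirely in simulator calls, which is why $n$ does not depend on $|\cG|$. Appendix~\ref{app:oo} has the full proof.

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $n,T\ge1$. Take $\kbc\ge2$ for behavioral cloning and $B=H$ for observations alone. For each value of $x$ below, there is a family of instances with known transitions, satisfying the assumptions of that setting, on which every learner of the stated kind has worst-case expected gap at least $H\min\{1,x\}/C$.
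\begin{enumerate}
\item Frozen learners, in either setting: $x=\log|\Phi|/T$, with $|\Phi|$ any power of two.
\item Any learner, behavioral cloning: $x=\kbc/n$. Also $x=\log|\Phi|/(n(T+1))$, with $|\Phi|$ any power of two.
\item Any learner, observations alone: $x=\sqrt{\log|\Phi|/(n(T+1))}$, if $|\Phi|\ge256n^2(T+1)^2$.
\item Any learner, observations alone: $x=\sqrt{HKd/n}$, if $K$ is even and $n\ge HK^2d^2$.
\end{enumerate}
\end{theorem}

Items 1--3 use one cost per task, and items 2 and 3 hold even for the signed difference. Item 4 uses the supremum over a set of costs, and we do not claim it for a single cost.

So each term of Theorem~\ref{thm:bc} is necessary at constant confidence. In the stated ranges, the same holds for Theorem~\ref{thm:oo} in its worst case $\sigma\asymp H$, up to a factor $\sqrt{\log(e+nR^2)}$. Item 1 holds for every $n$, while the fine-tuned gap tends to zero as $n$ grows with $T$ fixed.

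\section{Conclusion}\label{sec:con}

Given a reset simulator, realizability of the expert's policy and values suffices for imitation from observations. In the worst case, the demonstrations needed match the known bound for stochastic experts with visible actions, and the cost of learning a representation can be shared across tasks. It remains open whether resets are necessary, whether an oracle-efficient algorithm attains these rates, and whether sup-norm nets can be replaced by Gaussian averages.

\appendix

\section{Proofs for Behavioral Cloning}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Under $W^*\phi^*$, the logit of the expert's action exceeds every other logit by at least $\rho$. So each update with $\phi^*$ increases $\langle W,W^*\rangle$ by at least $\rho$. It increases $\|W\|_F^2$ by at most $2R^2$, because $\hat a$ was greedy. After $M$ updates we have $M\rho\le\sqrt{2MR^2}$. Hence $M_t(\phi^*)\le\kbc$ on every task.

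Couple a deterministic policy with the expert until they first disagree. This shows that its gap is at most $H$ times the probability that it errs on a fresh expert trajectory.

For the frozen learner, the expected gap is therefore at most $H\,\E M(\hat\phi)/n$, where $M$ counts errors on the target. This is at most $H(\kbc/n+\Pr[M(\hat\phi)>\kbc])$. A fixed $\phi$ with $\Pr[M(\phi)>\kbc]>\log(|\Phi|/\delta)/T$ has $\max_tM_t(\phi)\le\kbc$ with probability at most $\delta/|\Phi|$. Since $\max_tM_t(\hat\phi)\le\kbc$, a union bound proves the first claim.

For the fine-tuned learner, let $m_{t,i}$ be the fraction of the weight that errs on trajectory $i$ of task $t$. That trajectory multiplies the total weight by $1-m_{t,i}/2$. Comparing with the final weight of $\phi^*$ gives
\[
2^{-(T+1)\kbc}/|\Phi|\le\exp\Big(-\frac12\sum_{t\le T+1}\sum_{i\le n}m_{t,i}\Big).
\]
Thus $\sum m_{t,i}\le2(T+1)\kbc+2\log|\Phi|$, and~\eqref{eq:otb} proves the second claim.
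\end{proof}

\section{Proofs for Observations Alone}\label{app:oo}

We state three lemmas, derive the theorems from them, and then prove the lemmas. Fix a task and put $\lambda=1/(2nH)$.

\paragraph{Costs that can be simulated.} Let $\mathcal W$ be a $\zeta/R$-net of the Frobenius unit ball, of size at most $(3R/\zeta)^{Kd}$. For $\phi\in\Phi$, $W\in\mathcal W^H$ and $g\in\cG^H$, set $g_{H+1}=0$ and
\begin{equation}\label{eq:cost}
c_h(s)=\mathrm{clip}_{[0,1]}\Big(g_h(s)-\sum_a\pi_h^{\phi,W}(a|s)\,\E_{s'\sim P(\cdot|s,a)}g_{h+1}(s')\Big).
\end{equation}
Let $\cC$ be this family, indexed by $(\phi,W,g)$. The learner knows the index set, and
\[
\log|\cC|\le\log|\Phi|+H\log|\cG|+HKd\log(3R/\zeta).
\]

Every $c\in\cK_\mu$ is within $8/(nH)$ of a member of $\cC$ in the sup norm. To see this, take $\phi^*$, the net points nearest to $W^*$, and the functions $g_h$ from Assumption~\ref{as:v}. The logits move by at most $\zeta$, so $\pi^{\phi^*,W}\ge e^{-3\zeta}\pi^*$ pointwise. The two action distributions are then within $6\zeta$ in $\ell_1$. By the expert's Bellman equation, the error in~\eqref{eq:cost} is at most $2\zeta+6B\zeta\le8/(nH)$.

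\paragraph{Observations.} Fix a level $h<H$ and a state $s$. An \emph{observation} is a pair $x=(s',\omega)$, where $\omega$ is independent randomness that drives all simulations started from $s'$. The learner need not see or control $\omega$. It runs each simulation once per observation and stores the outcome.

Let $P_a$ be the law of $x$ when $s'\sim P(\cdot|s,a)$. For a distribution $p$ on actions put $P_p=\sum_ap_aP_a$, and let $\bar P=\frac1K\sum_aP_a$. We write $P_pf$ for the expectation of $f$ under $P_p$.

\begin{lemma}[Labels]\label{lem:label}
Given $h$, $s$ and a distribution $Q$ over policies, a randomized procedure returns a map $y$ from observations to $\mathbb R_{>0}^K$. Building $y$ and evaluating it take $\mathrm{poly}(n,H,K,B,\log|\cC|)$ simulator calls. Define
\[
D(p,q)=\min\Big\{1,\ \tfrac12\bar P\big(\sqrt{\langle p,y\rangle}-\sqrt{\langle q,y\rangle}\big)^2\Big\}.
\]
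\begin{enumerate}
\item[(i)] For any fixed $p,q$, we have $\E\big[e^{D(p,q)}P_q\sqrt{\langle p,y\rangle/\langle q,y\rangle}\big]\le e^{3\lambda}$.
\item[(ii)] Let $\pi\sim Q$ be independent of $y$. With probability at least $1-\lambda$, for all $p,q$ and all $v=V_{h+1}^{\pi,c}/H$ with $c\in\cC$,
\[
|P_pv-P_qv|\le3\sqrt{D(p,q)\Var_{P_q}(v)}+3D(p,q)+18\lambda .
\]
\end{enumerate}
\end{lemma}

To label a trajectory given $Q$, run this procedure with fresh randomness at each $(h,s_h)$. Then set $y_h=y(s_{h+1},\omega)$ with fresh $\omega$. If $\ell$ is the resulting loss, put $\Lambda(\pi)=e^{\ell(\pi^*)-\ell(\pi)}$.

\begin{lemma}[One trajectory]\label{lem:traj}
For each task and each $Q$ there are functions $\xi_Q,b_Q$ from policies to $[0,1]$, with $\E_{\pi\sim Q}b_Q(\pi)\le1/n$, such that every policy $\pi$ satisfies
\begin{align}
\E\Lambda(\pi)&\le e^{1/n}\big(1-\xi_Q(\pi)/4\big),\label{eq:mgf}\\
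\gap_\mu(\pi)&\le6\sigma_\mu\sqrt{\xi_Q(\pi)}+CH\big(\xi_Q(\pi)+b_Q(\pi)+1/n\big).\label{eq:gap}
\end{align}
The expectation in~\eqref{eq:mgf} is over a fresh expert trajectory and its labels.
\end{lemma}

\begin{lemma}[Regret of the head]\label{lem:head}
Let $Z(\phi)=\int\prod_{i\le n}\Lambda_i(\pi^{\phi,W})F_0(dW)$. For any states and any positive labels, $\log Z(\phi^*)\ge-H\kappa-1$.
\end{lemma}

Note that $\log Z(\phi)=\sum_i\ell_i(\pi^*)-L(\phi)$, and the first term does not depend on $\phi$.

\subsection{Proof of Theorems~\ref{thm:oo} and~\ref{thm:single}}

\paragraph{The frozen learner.} Fix $w$ and run the inner level on a fresh task. For $\psi\in\Phi$ put
\[
\Xi(\psi)=\sum_{i\le n}\E_{W\sim F_i^\psi}\,\xi_{Q_i}(\pi^{\psi,W}).
\]
The $i$th summand is determined before trajectory $i$ is drawn. Also $Z(\psi)=\prod_i\E_{W\sim F_i^\psi}\Lambda_i(\pi^{\psi,W})$. Applying~\eqref{eq:mgf} to one trajectory at a time gives $\E[Z(\psi)e^{\Xi(\psi)/4}]\le e$.

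Now draw $\psi\sim w$ independently of the run. By Markov's inequality and Lemma~\ref{lem:head}, with probability at least $1-1/n$,
\[
L(\psi)-L(\phi^*)=\log Z(\phi^*)-\log Z(\psi)\ge\Xi(\psi)/4-\Gamma .
\]
Write $\chi=\chi(\phi^*,\psi)$ and $u(w)=\Pr[\chi=1]$, where the probability is over the task, the run and $\psi$. It follows that
\begin{equation}\label{eq:duel}
\Pr[\chi=-1]\le1/n,\qquad \Pr[\Xi(\psi)>8\Gamma]\le u(w)+1/n .
\end{equation}
When $\Xi(\psi)>8\Gamma$, bound the gap by $H$. Otherwise average~\eqref{eq:gap} over $i$ and $W\sim F_i^\psi$, using concavity of the square root. The $b_{Q_i}$ terms have mean at most $1/n$, because $(\psi,W)\sim Q_i$. So a target run from $w$ has expected gap at most
\begin{equation}\label{eq:fromw}
6\sigma\sqrt{8\Gamma/n}+CH\Gamma/n+Hu(w).
\end{equation}

It remains to bound the average of $u(w_t)$. By convexity of $1/x$ and~\eqref{eq:duel},
\[
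\E\frac{w(\phi^*)}{w^+(\phi^*)}\le\E\frac1{1+\chi/2}\le1-\frac{u(w)}3+\frac1n .
\]
Iterating over the tasks, including the fictitious one, gives
\[
\E\Big[\frac{w_1(\phi^*)}{w_{T+2}(\phi^*)}\exp\sum_{t\le T+1}\Big(\frac{u(w_t)}3-\frac1n\Big)\Big]\le1 .
\]
The ratio of weights is at least $1/|\Phi|$. By Markov's inequality, with probability at least $1-\delta$,
\[
\frac1{T+1}\sum_{t\le T+1}u(w_t)\le\frac{3\log(|\Phi|/\delta)}{T+1}+\frac3n .
\]
This event depends only on the $T$ real source runs. Since $\kappa\ge\max\{1,\log n\}$, we have $\Gamma\le3H\kappa$. Averaging~\eqref{eq:fromw} over $t$ proves part (a).

\paragraph{The fine-tuned learner.} Within a task, $\sum_\phi w(\phi)Z(\phi)=\prod_i\E_{Q_i}\Lambda_i$. Therefore
\[
\log\frac{w^+(\phi^*)}{w(\phi^*)}=\log Z(\phi^*)-\sum_{i\le n}\log\E_{Q_i}\Lambda_i .
\]
Put $\xi_i=\E_{Q_i}\xi_{Q_i}$. By Jensen's inequality and~\eqref{eq:mgf}, the conditional mean of $\log\E_{Q_i}\Lambda_i$ given the past is at most $1/n-\xi_i/4$. With Lemma~\ref{lem:head}, this gives
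\[
\E\log\frac{w^+(\phi^*)}{w(\phi^*)}\ge\frac14\sum_{i\le n}\E\xi_i-H\kappa-2 .
\]
Summed over $T+1$ tasks, the left side telescopes to at most $\log|\Phi|$. Hence
\[
\frac1{n(T+1)}\sum_{t,i}\E\xi_{t,i}\le\frac4n\Big(H\kappa+2+\frac{\log|\Phi|}{T+1}\Big).
\]
Substituting~\eqref{eq:gap} in~\eqref{eq:otb} and applying Cauchy--Schwarz proves part (b). Both learners invoke Lemma~\ref{lem:label} fewer than $nH$ times per task, which gives the bound on simulator calls.

\paragraph{A single task.} Run the fine-tuned learner with $T=0$, with $\Pi$ in place of $\Phi$, and with no heads. Let the policy in~\eqref{eq:cost} range over $\Pi$. Lemmas~\ref{lem:label} and~\ref{lem:traj} do not use the form of the policies, and now $Z(\pi^*)=1$. The preceding argument applies with $\kappa$ replaced by $0$ and proves Theorem~\ref{thm:single}. \qed

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
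Set
\[
M=\sqrt{2K/\lambda},\qquad \alpha=\frac{\lambda}{8M},\qquad N=\lceil K^2/\alpha^3\rceil,\qquad m_0=\lceil(4BK/\alpha)^2\rceil .
\]
Let $r_a^*=dP_a/d\bar P$, which takes values in $[0,K]$. We maintain a map $r$ from observations to $[0,K]^K$, initially zero. For a test $f$ with values in $[0,1]$, define
\[
\dis_a(f)=P_af-\bar P(r_af)=\bar P\big((r_a^*-r_a)f\big).
\]
Since $|r_a^*-r_a|\le K$,
\begin{equation}\label{eq:lip}
|\dis_a(f)-\dis_a(f')|\le K\,\bar P|f-f'| .
\end{equation}

\emph{Ratio tests.} Put $Y_p=\langle p,r\rangle+\lambda\in[\lambda,2K]$ and $f_{p,q}=M^{-1}\sqrt{Y_p/Y_q}\in[0,1]$. Let $\mathcal N$ be an $\ell_1$-net of the simplex, of radius $\alpha\lambda/K^2$ and size at most $(3K^2/(\alpha\lambda))^K$. Rounding $p$ to $\mathcal N$ changes $\log Y_p$ by at most $\alpha/K$. So rounding both $p$ and $q$ changes $f_{p,q}$ by at most $\alpha/K$ pointwise.

\emph{Value tests.} Given a policy $\pi$ and an observation $(s',\omega)$, make $m_0$ rollouts of $\pi$ from $s'$ at level $h+1$. At each visited state, draw $m_0$ further successors for each action, and use them to estimate the expectations in~\eqref{eq:cost}. Let $\hat v_c\in[0,1]$ be the average estimated total cost, divided by $H$. The same simulations serve every $c\in\cC$.

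Each estimated cost has mean absolute error at most $B/\sqrt{m_0}$. Averaging over rollouts adds at most $1/\sqrt{m_0}$ to the error of $\hat v_c$. Thus, for $v_c=V_{h+1}^{\pi,c}/H$,
\[
\bar P|\hat v_c-v_c|\le\frac{\alpha}{2K},\qquad \bar P|\hat v_c^2-v_c^2|\le\frac\alpha K .
\]

\emph{The procedure.} Split $\omega$ into independent blocks $\omega_1,\dots,\omega_N$. In round $k=1,\dots,N$, do the following.
\begin{enumerate}
\item Draw a fresh $\pi_k\sim Q$. The tests of this round are the constant $1$, the $f_{p,q}$ for the current $r$ and $p,q\in\mathcal N$, and the $\hat v_c$ and $\hat v_c^2$ for $c\in\cC$, computed from $\pi_k$ and $\omega_k$. There are $N_0=1+|\mathcal N|^2+2|\cC|$ tests.
\item Draw $m=\lceil2K^2\alpha^{-2}\log(2NN_0K/\alpha)\rceil$ fresh pairs $(a_j,x_j)$, with $a_j$ uniform and $x_j\sim P_{a_j}$. Estimate each $\dis_a(f)$ by $\frac1m\sum_j(K\mathbf 1\{a_j=a\}-r_a(x_j))f(x_j)$.
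\item If some estimate exceeds $2\alpha$ in absolute value, choose one such pair $(a,f)$. Replace $r_a$ by $\mathrm{clip}_{[0,K]}(r_a\pm\alpha f)$, using the sign of the estimate.
\end{enumerate}
Finally choose a uniform round $k$. Let $r$ be the map held at the start of that round, and return $y=r+\lambda\mathbf 1$. Then $\langle p,y\rangle=Y_p$.

To evaluate $r$ and the tests at an observation, replay the updates in order. This takes at most $Nm_0H(1+Km_0)$ simulator calls. The procedure uses $Nm$ observations, so the total is polynomial.

\emph{Few rounds make an update.} The estimates are unbiased, with summands in $[-K,K]$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all of them are accurate to within $\alpha$.

On that event, each update lowers $\sum_a\bar P(r_a^*-r_a)^2$ by at least $2\alpha|\dis_a(f)|-\alpha^2\ge\alpha^2$. Clipping can only lower it further. This potential starts at no more than $K^2$, so at most $K^2/\alpha^2\le\alpha N$ rounds make an update.

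With probability at least $1-2\alpha$, then, every test of the chosen round has $|\dis_a(f)|\le3\alpha$ for all $a$. By~\eqref{eq:lip} and the two approximations above,
\begin{equation}\label{eq:pass}
|\dis_a(f)|\le4\alpha\quad\text{for all $a$ and all }f\in\{1,\ f_{p,q},\ v_c,\ v_c^2\}.
\end{equation}
Here $p,q$ are arbitrary, $c\in\cC$, and $v_c$ is defined by $\pi_k$. Statement~\eqref{eq:pass} depends only on the pair $(r,\pi_k)$, and $\pi_k\sim Q$ is independent of $r$. So it holds with probability at least $1-2\alpha\ge1-\lambda$ for any independent $\pi\sim Q$.

\emph{Proof of (i).} Write $D=D(p,q)$ and $D_0=\frac12\bar P(\sqrt{Y_p}-\sqrt{Y_q})^2$. Under~\eqref{eq:pass}, every listed $f$ and every $p$ satisfy
\begin{equation}\label{eq:mix}
-3\lambda/2\le P_pf-\bar P(Y_pf)\le4\alpha\le\lambda/2 .
\end{equation}
Apply this to $f_{p,q}$ and then to the constant $1$:
\[
P_q\sqrt{Y_p/Y_q}\le\bar P\sqrt{Y_pY_q}+4\alpha M=\tfrac12(\bar PY_p+\bar PY_q)-D_0+\lambda/2\le1+2\lambda-D_0\le e^{2\lambda-D}.
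\]
If~\eqref{eq:pass} fails, we still have $e^DP_q\sqrt{Y_p/Y_q}\le eM$. So the expectation in (i) is at most $e^{2\lambda}+2\alpha eM\le e^{2\lambda}+\lambda\le e^{3\lambda}$.

\emph{Proof of (ii).} Assume~\eqref{eq:pass}. The claim is trivial if $D_0>1$, so let $D=D_0$. Put $z=v-P_qv\in[-1,1]$. By~\eqref{eq:mix} for $1$, $v$ and $v^2$,
\[
|P_pv-P_qv|\le|\bar P((Y_p-Y_q)z)|+6\lambda,\qquad \bar P(Y_qz^2)\le\Var_{P_q}(v)+6\lambda .
\]
Write $Y_p-Y_q=(\sqrt{Y_p}-\sqrt{Y_q})^2+2\sqrt{Y_q}(\sqrt{Y_p}-\sqrt{Y_q})$. Cauchy--Schwarz gives
\[
|\bar P((Y_p-Y_q)z)|\le2D+2\sqrt{2D(\Var_{P_q}(v)+6\lambda)}\le3D+3\sqrt{D\,\Var_{P_q}(v)}+12\lambda ,
\]
where the last step uses $2\sqrt{12D\lambda}\le D+12\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:traj}]
Fix $\pi$. All expectations are over the expert trajectory and its labeling. The label map at level $h$ is built without looking at $s_{h+1}$. We may therefore reveal $s_h$, then that map, and then $(s_{h+1},y_h)$. Let $\mathcal F_h$ be the history up to and including the map. Given $\mathcal F_h$, the next observation has law $P_{q_h}$, where $q_h=\pi_h^*(s_h)$.

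Put $p_h=\pi_h(s_h)$ and $D_h=D(p_h,q_h)$, which is $\mathcal F_h$-measurable. Define
\[
A=\sum_{h<H}D_h,\qquad \xi=\xi_Q(\pi)=\E\min\{1,A\}.
\]
Let $b=b_Q(\pi)$ be the probability that the conclusion of Lemma~\ref{lem:label}(ii) fails for $\pi$ at some level. Then $\E_{\pi\sim Q}b_Q(\pi)\le H\lambda\le1/n$.

\emph{Proof of~\eqref{eq:mgf}.} We have $\Lambda(\pi)^2=\prod_h\sqrt{\langle p_h,y_h\rangle/\langle q_h,y_h\rangle}$. Applying Lemma~\ref{lem:label}(i) level by level gives $\E[\Lambda(\pi)^2e^A]\le e^{3H\lambda}$. Also $e^{-A}\le1-\frac12\min\{1,A\}$. By Cauchy--Schwarz,
\[
\E\Lambda(\pi)\le e^{3H\lambda/2}\sqrt{1-\xi/2}\le e^{1/n}(1-\xi/4).
\]

\emph{Proof of~\eqref{eq:gap}.} First fix $c\in\cC$ and put $v_h=V_h^{\pi,c}/H$. Let $\tau$ be the first $h<H$ at which (ii) fails for $\pi$ or $D_1+\dots+D_h>1/36$. Set $\tau=H$ if there is none. Then $\{h<\tau\}\in\mathcal F_h$, and
\[
\beta:=\Pr[\tau<H]\le36\xi+b .
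\]
With $P_{p_h}$ and $P_{q_h}$ taken at the state $s_h$, define
\begin{align*}
S&=\sum_{h<\tau}(P_{p_h}v_{h+1}-P_{q_h}v_{h+1}), & \mathcal M&=\sum_{h<\tau}\big(v_{h+1}(s_{h+1})-P_{q_h}v_{h+1}\big),\\
\Sigma&=\sum_{h<\tau}\Var_{P_{q_h}}(v_{h+1}), & A'&=\sum_{h<\tau}D_h,\\
U&=\frac1H\sum_{h<\tau}c_h(s_h)+v_\tau(s_\tau), & U^*&=\frac1H\sum_{h\le H}c_h(s_h).
\end{align*}
The sum $\mathcal M$ is a stopped martingale, so $\E[\mathcal M\mid s_1]=0$ and $\|\mathcal M\|_2^2=\E\Sigma$. We have $A'\le1/36$ and $\E A'\le\xi$. Both $U$ and $U^*$ lie in $[0,1]$, and they agree when $\tau=H$.

The Bellman equation $v_h(s_h)=c_h(s_h)/H+P_{p_h}v_{h+1}$ telescopes to
\begin{equation}\label{eq:tele}
\mathcal M=U+S-v_1(s_1).
\end{equation}
Since $J^c(\pi)=H\,\E v_1(s_1)$ and $J^c(\pi^*)=H\,\E U^*$, taking expectations gives
\begin{equation}\label{eq:pdl}
|J^c(\pi)-J^c(\pi^*)|\le H(\beta+\E|S|).
\end{equation}
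Before $\tau$, Lemma~\ref{lem:label}(ii) applies. By Cauchy--Schwarz over levels and $18H\lambda=9/n$,
\begin{equation}\label{eq:S}
|S|\le3\sqrt{A'\Sigma}+3A'+9/n .
\end{equation}
In particular, $\|S\|_2\le\frac12\|\mathcal M\|_2+\frac12\sqrt\xi+9/n$.

Now subtract from both sides of~\eqref{eq:tele} their conditional means given $s_1$. This operation is a contraction in $L^2$. It leaves $\mathcal M$ unchanged and removes $v_1(s_1)$. Hence
\[
\|\mathcal M\|_2\le\sigma(c)/H+\|U-U^*\|_2+\|S\|_2\le\sigma(c)/H+\sqrt\beta+\|S\|_2 .
\]
Together with the bound on $\|S\|_2$, this gives
\[
\|\mathcal M\|_2\le2\sigma(c)/H+2\sqrt\beta+\sqrt\xi+18/n .
\]
By~\eqref{eq:S} and Cauchy--Schwarz, $\E|S|\le3\sqrt\xi\,\|\mathcal M\|_2+3\xi+9/n$. Substituting in~\eqref{eq:pdl} yields
\[
|J^c(\pi)-J^c(\pi^*)|\le6\sigma(c)\sqrt\xi+CH(\xi+b+1/n)\qquad\text{for every }c\in\cC .
\]
Finally, replace a cost in $\cK_\mu$ by its approximation in $\cC$. This changes each of $J^c(\pi)$, $J^c(\pi^*)$ and $\sigma(c)$ by at most $8/n$. Neither $\xi$ nor $b$ depends on $c$, so~\eqref{eq:gap} follows.
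\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
Let $\lse(z)=\log\sum_ae^{z_a}$. Then
\[
-\log\langle\mathrm{softmax}(z),y\rangle=\lse(z)-\lse(z+\log y).
\]
Let $F$ be the law of $W^*$ plus independent $N(0,v)$ noise in every entry. Under $F$, each logit vector receives isotropic Gaussian noise of variance at most $vR^2$. The Laplacian of $\lse$ is at most $1$, so the noise raises the mean of the first term by at most $vR^2/2$. By convexity it does not lower the mean of $\lse(z+\log y)$.

Assumption~\ref{as:p} gives $\sum_i\ell_i(\pi^{\phi^*,W^*})\le\sum_i\ell_i(\pi^*)+nH\zeta/4$, and $nH\zeta\le1$. Changing measure from $F_0$ to $F$ and applying Jensen's inequality, we get
\begin{align*}
-\log Z(\phi^*)&\le\mathrm{KL}(F\|F_0)+\E_{W\sim F}\sum_i\big(\ell_i(\pi^{\phi^*,W})-\ell_i(\pi^*)\big)\\
&\le H\Big[\frac1{2v_0}+\frac{Kd}2\Big(\frac v{v_0}-1-\log\frac v{v_0}\Big)+\frac{nvR^2}8\Big]+1 .
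\end{align*}
Choose $v=v_0/(1+x)$ with $x=nv_0R^2/(4Kd)$. The bracket becomes $\frac1{2v_0}+\frac{Kd}2\log(1+x)$. For $v_0=2/(R\sqrt n)$ this is at most $R\sqrt n/2$. For $v_0=1/(Kd)$ it is at most $Kd\log(e+nR^2)$. With our choice of $v_0$ it is therefore at most $\kappa$.
\end{proof}

\section{Proofs for Lower Bounds}

All instances have one decision. The initial state holds a context $z$, on which the features and the expert depend. At a level $h(z)\le\lfloor H/2\rfloor$, action $a$ moves the system to an absorbing state $(z,a)$. That state costs $l(z,a)\in\{0,1\}$ on each of the last $H'=\lceil H/2\rceil$ levels, and all other costs are zero. Thus $J=H'\,\E\,l(z,a)$.

The transitions do not depend on any hidden parameter. We let $\cG$ contain all expert value functions of the family. In items 1--3, $h(z)=1$ and the actions are $\pm1$.

Items 1 and 2 use the following standard construction. Give each $j\in[m]$ probability $1/(2\max\{m,N\})$, and put the remaining mass on a dummy index $0$. Attach an independent uniform sign $b_j$ to each $j\in[m]$, and set $b_0=1$. A given $j$ is missed by $N$ draws with probability at least $1/2$. Suppose the data depend on $b_j$ only when $j$ is drawn. Then any guess of the sign of a fresh index is wrong with probability at least $\min\{1,m/N\}/8$.

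\paragraph{Item 1.} The indices are tasks, with $N=T$ and $m=\log_2|\Phi|$. Task $j$ has contexts $(j,z_+,z_-)$, where $z_+$ and $z_-$ are independent uniform signs. The representation indexed by $b$ returns $Rz_{b_j}$, and $l=\mathbf 1\{a\ne z_{b_j}\}$.

The expert plays $z_{b_j}$ always in behavioral cloning, and with probability $3/4$ for observations alone. Both experts satisfy the relevant assumption, because $\kbc\ge2$ and $R\ge1$. If the frozen representation has the wrong sign at $j$, its feature is independent of $z_{b_j}$. Every policy on that feature has $\E\,l=1/2$, and so has gap at least $H'/4$.

\paragraph{Item 2.} The indices are contexts. The expert plays $b_j$, and $l=\mathbf 1\{a\ne b_j\}$.

For the first bound, let $m+1=\lfloor\kbc\rfloor$ and use the single representation $j\mapsto Re_j$. Draw $b$ afresh for each task, so that $N=n$. The head with rows $\pm b/\sqrt{2(m+1)}$ has norm one and margin $\sqrt{2R^2/(m+1)}\ge\rho$.

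For the second bound, all tasks are identical and $\Phi$ consists of the maps $j\mapsto Rb_j$. Here $m=\log_2|\Phi|$ and $N=n(T+1)$.

\paragraph{Item 3.} Let $N=n(T+1)$, $m=|\Phi|$ and $\theta^2=\min\{1/4,\log m/(2N)\}$. The context is uniform on $\{\pm1\}^m$, and representation $k$ returns $z_k$. All tasks share one hidden $k$. The expert plays $a$ with probability $(1+\theta az_k)/2$, which is realizable because $\theta\le1/2<\tanh(1/\sqrt2)$. Let $l=(1-az_k)/2$.

Write $\hat u_k$ for the mean of $az_k$ under the learned policy. The signed excess cost is $H'(\theta-\hat u_k)/2$, and Bessel's inequality gives $\sum_k\hat u_k^2\le1$.

Let $\E_0$ refer to data from a uniformly random expert. The likelihood ratio of instance $k$ against this law has second moment $(1+\theta^2)^N\le\sqrt m$. Two applications of Cauchy--Schwarz give
\[
\frac1m\sum_k\E_k\hat u_k\le\frac{m^{1/4}}m\sum_k\sqrt{\E_0\hat u_k^2}\le m^{-1/4}\le\frac1{4\sqrt N}\le\frac\theta2 .
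\]
So for some $k$ the expected signed excess cost is at least $H'\theta/4$.

\paragraph{Item 4.} We use Assouad's method. The context is uniform on the $m=d\lfloor H/2\rfloor$ pairs $(h,j)$, with decision level $h$ and feature $e_j$. Group the actions into $K/2$ pairs. Each task draws an independent uniform sign for each context and pair, and this sign assigns the logits $\theta$ and $-\theta$ within the pair. Take $\theta^2=mK/(8n)$. The condition $n\ge HK^2d^2$ ensures $\|W_h\|_F^2=Kd\theta^2\le1$ and $\theta\le1/4$.

Let $\cK_\mu$ contain the costs given by all choices of $l$. The gap is then $H'$ times the total variation distance between the learner's and the expert's action distributions, averaged over contexts.

The source tasks are independent of the target's signs. Flipping one sign changes the law of the target data by KL divergence $4n\theta\tanh\theta/(mK)\le1/2$. By Pinsker's inequality, the learned policy orders each pair wrongly, or ties it, with probability at least $1/4$. Each such pair contributes at least $\tanh\theta/K$ to the total variation distance. The expected gap is therefore at least $H'\tanh\theta/8\ge H'\theta/16$, which is of order $H\sqrt{HKd/n}$. \qed

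\end{document}
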